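# Autonomous quantum machine learning at optimal cost, with linear and nonlinear losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian gradient descent can train a quantum model without measurements. The existing protocol needs a loss that is linear in expectation values. Its cost bound for $k$ steps of size $s$, on $N$ samples and at precision $\epsilon$, is $[O(sN(1+4\xi s)^k/\epsilon)]^k$, where $\xi$ is the scale of the loss. We remove the linearity requirement and determine the optimal growth of the cost. Given reflections that encode the data, $O((1+2\xi s)^k\log(1/\epsilon))$ queries suffice for a linear loss. For pure training states, the same bound holds for polynomial losses of fixed degree, and analytic losses cost one more logarithm. For a class containing all linear and squared losses, the factor $(1+2\xi s)^k$ is necessary, even with measurements and feedback. For small steps, so is the logarithm. For linear losses, the original uncontrolled oracles suffice at an overhead of $N$ times a polylogarithm.

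## I. Introduction

A quantum model is usually trained by measuring it and passing the results to a classical optimizer. Srimahajariyapong et al. [1] showed that this loop can be dispensed with. When the loss is linear in expectation values, they compile Riemannian gradient descent on the unitary group into one measurement-free circuit.

Their result has two limitations. Linearity excludes the squared error and the cross-entropy. Also, their cost bound grows exponentially in $k^2$. On $n$ qubits, it guarantees efficiency for $O(\sqrt{\log n})$ iterations with a constant number of samples, and for $O(1)$ iterations with polynomially many.

The cost comes from the recursion that underlies double-bracket algorithms [2,3]: each step calls the previous circuit several times, however small the step is. Depth can be traded for copies of the state [4]. Shallower circuits have been proposed for imaginary-time evolution [5], but that flow is a normalized linear evolution, and a general training set lacks this structure. For state-dependent double-bracket flows, Ito, Hakoshima and Fujii [6] obtain a general bound that is doubly exponential in time. They reach the optimal cost, at fixed precision, for an exactly solvable one-qubit family. Exponential costs are known to be unavoidable for other nonlinear dynamics [7,8].

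In this work we show that an iteration need only multiply the cost by $1+2\xi s$, and that this factor cannot be lowered. We first rewrite the gradient of a nonlinear loss so that no expectation value appears in it. We then represent the whole training run as one feedback network, which is converted into a circuit only once. At constant $\xi s$, this makes $O(\log n)$ iterations efficient, with polynomially many samples and exponentially small error.

Our networks are transducers in the sense of Belovs, Jeffery and Yolcu [9]. We borrow the use of Cayley transforms from Chen et al. [10], the weighted cost of a linear combination from An et al. [11], and the analytic treatment of transfer functions from Low [12]. Our contributions are the gradient expansion, a recursive network that loses only a constant factor over any number of nested steps, and the matching lower bounds.

## II. Framework

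Let $\rho_1,\dots,\rho_N$ be $n$-qubit states and let $O_1,\dots,O_N$ be observables. The labels are absorbed into known mismatch functions $f_i$, and the loss is
$$
\mathcal L(U)=\frac1N\sum_{i=1}^N f_i(\ell_i),\qquad \ell_i=\operatorname{Tr}(U\rho_iU^\dagger O_i).
$$
Riemannian gradient descent with step sizes $s_j>0$ is the iteration [1]
$$
U_{j+1}=e^{-s_jG(U_j)}U_j,\qquad G(U)=-\frac1N\sum_i f_i'(\ell_i)\,[U\rho_iU^\dagger,O_i]. \tag{1}
$$

Norms are operator norms unless indicated. After rescaling we may assume $\|O_i\|\le1$. Expand $f_i=\sum_m a_{im}T_m$ in Chebyshev polynomials on $[-1,1]$, and define
$$
\xi=\frac1N\sum_i\sum_{m\ge1}m^2|a_{im}|,\qquad \Lambda=\prod_{j=0}^{k-1}(1+2\xi s_j). \tag{2}
$$
We assume $0<\xi<\infty$. Finiteness holds whenever the $f_i$ are $C^3$. For linear losses with $\|O_i\|=1$, our $\xi$ equals the constant $\xi$ of Ref. [1].

**Definition 1 (Autonomous implementation).** Let $0<\epsilon\le1/2$. A circuit implements $U_k$ autonomously with error $\epsilon$ if it is unitary and maps $|0\rangle|\psi\rangle$ to within $\epsilon$ of $|0\rangle U_k|\psi\rangle$ for every unit vector $|\psi\rangle$.

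We consider two kinds of access to the data.

*Evolution access* is the model of Ref. [1]. A query is one uncontrolled call to $e^{-it\rho_i}$ or $e^{-itO_i}$, with $t$ of either sign.

*Reflection access* supplies Hermitian unitaries $\mathsf R_i$ and $\mathsf O_i$, possibly using separate ancilla registers, with
$$
\langle0|\mathsf R_i|0\rangle=2\rho_i-1,\qquad \langle0|\mathsf O_i|0\rangle=O_i .
$$
A query is a controlled application of $\sum_i|i\rangle\langle i|\otimes\mathsf R_i$ or $\sum_i|i\rangle\langle i|\otimes\mathsf O_i$. It can be built from $N$ individual controlled calls. If $\rho_i$ is pure and $O_i^2=1$, one can take $\mathsf R_i=-e^{-i\pi\rho_i}$ and $\mathsf O_i=ie^{-i\pi O_i/2}$.

From now on $U_0=1$. For a general $U_0$, apply it first and replace $\rho_i$ by $U_0\rho_iU_0^\dagger$. This adds two uncontrolled calls to $U_0^{\pm1}$ per query.

## III. Description of the Training Algorithm

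### A. Background on transducers

Let $S$ be a unitary on a direct sum $\mathcal H\oplus\mathcal M$ of a system space and a memory space, with blocks $S_{ab}$. Its *transfer function* is
$$
F(z)=S_{00}+zS_{01}(1-zS_{11})^{-1}S_{10},\qquad |z|<1 .
$$
Equivalently, $S(\psi\oplus zv)=F(z)\psi\oplus v$ for a unique $v$, which shows that $\|F(z)\|\le1$.

If $F$ continues to a bounded holomorphic function on a disc of radius $\delta$ around $1$, then $O(\delta^{-1}\log(1/\epsilon))$ uses of $S^{\pm1}$ implement $F(1)$; see Ref. [12] and Lemma 5. We will construct $S$ with $F(1)\approx U_k$ and $\delta$ of order $1/\Lambda$.

### B. The Riemannian gradient without expectation values

The obstacle to autonomy in Eq. (1) is the unknown number $f_i'(\ell_i)$. We generate it through the relation between Chebyshev polynomials and products of two reflections, familiar from qubitization [13].

Write $\operatorname{Sk}A=(A-A^\dagger)/2$. Let $\widehat{\mathsf R}_i$ act as $\mathsf R_i$ when the ancilla of $\mathsf O_i$ is in $|0\rangle$, and as $-1$ otherwise. Set $W_i=U\widehat{\mathsf R}_iU^\dagger\mathsf O_i$.

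**Lemma 1 (Gradient expansion).** Suppose that, for each $i$, either $\rho_i$ is pure or $f_i$ is linear. Then
$$
G(U)=-\frac1N\sum_i\sum_{m\ge1}m\,a_{im}\,\langle0|\operatorname{Sk}(W_i^m)|0\rangle . \tag{3}
$$

The proof is in Appendix A. Term $(i,m)$ has weight $m|a_{im}|/N$ and uses $U^{\pm1}$ exactly $2m$ times. The weighted number of uses is therefore $2\xi$.

### C. Circuit synthesis

The next result says that this weighted number governs the cost. A *word of degree* $\nu_\alpha$ is a product
$$
W_\alpha(U)=Q_{\alpha,\nu_\alpha}U^{\pm1}\cdots Q_{\alpha,1}U^{\pm1}Q_{\alpha,0},
$$
where the letters $Q_{\alpha,p}$ are unitaries on the system and an ancilla space $\mathcal A$. Let $\mathsf Q=\sum_{\alpha,p}|\alpha,p\rangle\langle\alpha,p|\otimes Q_{\alpha,p}$.

**Proposition 1 (Compiling a recursion).** There is an absolute constant $c_0>0$ with the following property. Take finitely many words with degrees $2\le\nu_\alpha\le\nu$, and weights $w_\alpha>0$ with $\sum_\alpha w_\alpha\nu_\alpha\le\lambda$. Put
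$$
\sigma_j=\lambda s_j,\qquad \Lambda_j=\prod_{l<j}(1+\sigma_l),\qquad \eta=\frac{c_0\epsilon}{\nu\Lambda_k}.
$$
Suppose that, for every unitary $U$, the matrix $G(U)$ is anti-Hermitian and
$$
\Big\|G(U)-\sum_\alpha w_\alpha\langle0|\operatorname{Sk}W_\alpha(U)|0\rangle\Big\|\le\lambda\eta . \tag{4}
$$
Then the $k$-th iterate of $U_{j+1}=e^{-s_jG(U_j)}U_j$ can be implemented autonomously with error $\epsilon$ using $O(\nu\Lambda_k\log(1/\epsilon))$ controlled calls to $\mathsf Q^{\pm1}$.

The remaining gates do not depend on the letters. Their number per call is polynomial in the register sizes, the number of words, $\nu$, $k+\sum_j\sigma_j$ and $\log(1/\epsilon)$.

We describe the construction here and prove the proposition in Appendix B. Let $w=\sum_\alpha w_\alpha$, and define a unitary $K(U)$ and an isometry $\iota$ by
$$
K(U)=\bigoplus_\alpha\begin{pmatrix}0&W_\alpha(U)\\-W_\alpha(U)^\dagger&0\end{pmatrix},\qquad
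\iota\psi=\sum_\alpha\sqrt{\frac{w_\alpha}{w}}\,|\alpha\rangle|+\rangle|0\rangle\psi .
$$
The sum in Eq. (4) equals $w\,\iota^\dagger K(U)\iota$. Since $K(U)^2=-1$, the Cayley transform $\mathcal C(K)=(1+K)(1-K)^{-1}$ fixes $\pm K(U)$.

Let $r_J(x)$ be the diagonal Padé approximant to $e^{-x}$, where $J$ is the least order with $4^{1-J}\le\eta$. Put $u_j=\lceil\sigma_j\rceil$. We define functions $F_j^\pm(z)$ that stand in for $U_j^{\pm1}$, starting from $F_0^\pm=1$.

Given $F_j^\pm$, form $K_j(z)$ from $K(U)$ by substituting $F_j^+(z)$ for $U$ and $F_j^-(z)$ for $U^\dagger$, and multiplying block $\alpha$ by $z^{2\nu_\alpha+2}$. Then set
$$
\begin{gathered}
A_j^\pm=ws_j\,\iota^\dagger\mathcal C(\pm K_j)\iota,\qquad E_j^\pm=r_J(A_j^\pm/u_j)^{u_j},\\
F_{j+1}^+=E_j^+F_j^+,\qquad F_{j+1}^-=F_j^-E_j^- .
\end{gathered}\tag{5}
$$

To first order, a deviation $h$ in $F_j^\pm$ changes block $\alpha$ by at most $\nu_\alpha h$, and neither the Cayley transform nor the exponential enlarges this change. The deviation thus grows by a factor $1+\sigma_j$ per step. Lemma 3 shows that all higher-order terms together cost only a constant factor.

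### D. Summary of algorithm

1. **Expand the loss.** Truncate Eq. (3) to obtain words and weights.
2. **Build the network.** Construct a unitary $S$ with transfer function $F_k^+$. It makes $O(1)$ queries.
3. **Run the network.** Spread the input over the values of a clock register and apply $S$ repeatedly.
4. **Remove the clock.** Apply one round of oblivious amplitude amplification.

No step involves a measurement.

**Theorem 1 (Autonomous training with nonlinear losses).** Suppose that, for each $i$, either $\rho_i$ is pure or $f_i$ is linear. Let $D$ be the least positive integer with
$$
\frac1N\sum_i\sum_{m>D}m^2|a_{im}|\le\frac{c_0\xi\epsilon}{\Lambda}.
$$
For any step sizes, $U_k$ can be implemented autonomously with error $\epsilon$ using
$$
O\big(D\,\Lambda\log(1/\epsilon)\big)
$$
reflection queries. The implied constant is absolute. The number of two-qubit gates per query is polynomial in the register sizes, $N$, $D$, $k+\xi\sum_js_j$ and $\log(1/\epsilon)$.

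For linear losses $D=1$, and for polynomial losses $D$ is at most the degree. If $|a_{im}|/\xi$ decays at a fixed geometric rate, as for a fixed analytic loss, then $D=O(\log(\Lambda/\epsilon))$. Appendix A also treats mixed states with polynomial losses, given circuits that prepare purifications.

## IV. Properties and Scaling of the Algorithm

### A. Optimality

Call a nonconstant polynomial $f=\sum_ma_mT_m$ *sign-regular* if $a_m\ge0$ for all $m\ge1$, or if $(-1)^ma_m\ge0$ for all $m\ge1$. Every nonconstant linear function is sign-regular. So is the squared error $(\ell-y)^2=\tfrac12T_2-2yT_1+\text{const}$. We write $\log^*$ for the iterated logarithm.

**Theorem 2 (Lower bounds).** Let all $f_i$ equal a sign-regular polynomial of degree $D$. There are constants $c,\epsilon_0,\Lambda_*>0$, depending only on $D$, and a family of one-qubit instances with pure states and a known Pauli observable, such that the following holds for $\epsilon\le\epsilon_0$ and $\Lambda\ge\Lambda_*$.

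Consider any protocol, possibly with measurements and feedback, that realizes $U_k$ within diamond distance $2\epsilon$ on the whole family. In the worst case it needs

- (a) at least $c\Lambda$ queries, in either access model;
- (b) at least $c\Lambda\log(1/\epsilon)$ queries, if $2\xi s_j\le1/\log^*(1/\epsilon)$ for all $j$;
- (c) at least $c\Lambda^2/\epsilon$ copies, if the training state is available only through copies.

The proof is in Appendix C. Error $\epsilon$ in Definition 1 implies diamond distance at most $2\epsilon$. For these losses, the optimal number of reflection queries is therefore $\Theta(\Lambda)$ at small constant error, for every step schedule. Under the condition in (b), it is $\Theta(\Lambda\log(1/\epsilon))$. In both regimes, forbidding measurements costs at most a constant factor.

Note also that $\Lambda\le\exp(2\xi\sum_js_j)$. Refining the steps at fixed total duration therefore leaves the query count bounded for a polynomial loss, whereas the circuit of Ref. [1] grows without limit.

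### B. Uncontrolled evolutions

The improvement does not depend on having a stronger oracle than Ref. [1].

**Theorem 3 (Resource scaling with evolution access).** For a linear loss, with arbitrary mixed states and observables, $U_k$ can be implemented autonomously with error $\epsilon$ using
$$
N\Lambda\cdot\operatorname{polylog}(N\Lambda/\epsilon)
$$
uncontrolled calls to $e^{-it\rho_i}$ and $e^{-itO_i}$, all with $|t|\le\pi$.

The proof is in Appendix B.6.

### C. Convergence guarantees

Following Ref. [1], suppose the run satisfies the Polyak–Łojasiewicz inequality
$$
\tfrac12\|G(U_j)\|_2^2\ge\mu\,(\mathcal L(U_j)-\mathcal L_\infty)\quad\text{for all }j,
$$
where $\mathcal L_\infty$ is its limiting loss and $\|\cdot\|_2$ is the Frobenius norm.

**Corollary 1 (Cost of a given loss reduction).** Take a constant step $s\le1/(2\xi)$ and $0<\gamma<1$. Under this inequality, $\mathcal L(U_k)-\mathcal L_\infty$ falls to at most $\gamma$ times its initial value at an iteration with $\Lambda\le2\gamma^{-2\xi/\mu}$.

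For polynomial losses of fixed degree and fixed $\xi/\mu$, the cost in Theorem 1 is thus polynomial in $1/\gamma$. The corresponding bound from Ref. [1] is exponential in $\log^2(1/\gamma)$.

### D. Sample complexity

Ref. [1] proposes to obtain the state oracles from copies, by density matrix exponentiation [14]. The same method supplies our queries.

**Corollary 2 (Training from copies).** For pure states, and with reflection access to the observables, $O(D^2\Lambda^2\epsilon^{-1}\log^2(1/\epsilon))$ copies of each $\rho_i$ suffice to realize $U_k$ within diamond distance $2\epsilon$ without measurements.

For the losses in Theorem 2 and fixed $N$, this is optimal up to the factor $\log^2(1/\epsilon)$. Both corollaries are proved in Appendix D.

## V. Canonical examples of learning tasks

### A. Quantum phase classification

Take pure encoded ground states, and let $P_{y_i}$ project onto the correct label. With $O_i=2P_{y_i}-1$, the misclassification probability is $f(\ell)=(1-\ell)/2$. Hence $\xi=1/2$ and $\Lambda=\prod_j(1+s_j)$. At the step size $s=1$ used in Ref. [1], we need $O(N2^k\log(1/\epsilon))$ individual controlled reflections. The earlier bound is $[O(N5^k/\epsilon)]^k$.

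One can also train with the smoothed cross-entropy $f(\ell)=-\ln(b+(1+\ell)/2)$, for fixed $b>0$. Define $\varrho\in(0,1)$ by $\varrho+\varrho^{-1}=2+4b$. Then $a_m=2(-\varrho)^m/m$ for $m\ge1$, so $\xi=1/(2b)$. Theorem 1 gives $O(\Lambda\log(\Lambda/\epsilon)\log(1/\epsilon))$ queries, with $\Lambda=\prod_j(1+s_j/b)$.

### B. Unitary learning

To learn $V$ from pure inputs $\rho_i$ and outputs $V\rho_iV^\dagger$, set $O_i=2V\rho_iV^\dagger-1$. Every query is then a reflection about an input or an output state. The infidelity gives $\Lambda=\prod_j(1+s_j)$, and the squared infidelity gives $\Lambda=\prod_j(1+2s_j)$. Both cost $O(\Lambda\log(1/\epsilon))$ queries.

## VI. Discussion

Autonomous Riemannian training does not require a linear loss. For linear and squared losses, its worst-case query cost is set by $\Lambda$, the factor by which the run can amplify a small change in the data.

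The results have some limits. Our circuits use ancillas, which the product formulas of Ref. [1] avoid. We have not shown that the factor $N$ for individually addressed oracles is necessary. We also claim no optimality for losses that are not sign-regular, or for the construction with purifications.

Finally, Theorem 2 concerns reproducing the iterates, and its hard instances start near a maximum of the loss. It does not exclude cheaper training from a warm start, or a cheaper route to a different model of equally low loss.

## References

1. K. Srimahajariyapong et al., *Autonomous quantum machine learning via Riemannian gradient-based optimization*, arXiv:2611.27815.
2. M. Gluza, *Double-bracket quantum algorithms for diagonalization*, Quantum **8**, 1316 (2024).
3. A. Wright et al., *Double-bracket quantum algorithms for thermal state preparation*, arXiv:2606.05947.
4. J. Son, M. Gluza, R. Takagi and N. H. Y. Ng, *Quantum dynamic programming*, Phys. Rev. Lett. **134**, 180602 (2025).
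5. I. Kolotouros and R. García-Patrón, *A quantum double-bracket algorithm for imaginary-time evolution with exponentially shorter depth*, arXiv:2609.37095.
6. Y. Ito, H. Hakoshima and K. Fujii, *Quantum complexity of ancilla-free unitary embeddings for nonlinear dynamics via generalized state-dependent double-bracket flows*, arXiv:2609.37802.
7. A. M. Childs and J. Young, *Optimal state discrimination and unstructured search in nonlinear quantum mechanics*, Phys. Rev. A **93**, 022314 (2016).
8. N. Brüstle and N. Wiebe, *Quantum and classical algorithms for nonlinear unitary dynamics*, arXiv:2407.07685.
9. A. Belovs, S. Jeffery and D. Yolcu, *Taming quantum time complexity*, Quantum **8**, 1444 (2024).
10. B. Chen, M. Gao, X. Wang and S. Zhou, *Time-dependent Hamiltonian simulation with optimal query complexity*, arXiv:2608.06094.
11. D. An, D. Dong, C. Shao, Y. Zhang and C. Zhao, *Transducer-based linear combination of unitaries: theory and applications*, arXiv:2609.40073.
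12. G. H. Low, *Multivariate quantum signal processing*, arXiv:2610.01125.
13. G. H. Low and I. L. Chuang, *Hamiltonian simulation by qubitization*, Quantum **3**, 163 (2019).
14. S. Lloyd, M. Mohseni and P. Rebentrost, *Quantum principal component analysis*, Nat. Phys. **10**, 631 (2014).
15. G. Birkhoff and R. S. Varga, *Discretization errors for well-set Cauchy problems I*, J. Math. and Phys. **44**, 1 (1965).
16. D. W. Berry et al., *Simulating Hamiltonian dynamics with a truncated Taylor series*, Phys. Rev. Lett. **114**, 090502 (2015).
17. R. P. Boas, *Entire Functions* (Academic Press, 1954), Chs. 6 and 11.
18. E. Tang and J. Wright, *Are controlled unitaries helpful?*, arXiv:2508.00055.
19. Y. Suzuki et al., *Grover's algorithm is an approximation of imaginary-time evolution*, arXiv:2507.15065.
20. R. Beals et al., *Quantum lower bounds by polynomials*, J. ACM **48**, 778 (2001).
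21. S. Kimmel et al., *Hamiltonian simulation with optimal sample complexity*, npj Quantum Inf. **3**, 13 (2017).

# Appendix

## A. Derivation of the gradient expansion

*Proof of Lemma 1.* Since $|T_m'|\le m^2$ on $[-1,1]$, the series $f_i'=\sum_ma_{im}T_m'$ converges uniformly. Dropping the index $i$, it suffices to show
$$
m\,\langle0|\operatorname{Sk}(W^m)|0\rangle=T_m'(\ell)\,[U\rho U^\dagger,O] \tag{A1}
$$
for $m=1$ in general, and for all $m$ when $\rho$ is pure. The case $m=1$ follows from $\langle0|W|0\rangle=(2U\rho U^\dagger-1)O$.

Let $\rho=|\psi\rangle\langle\psi|$. Then $2\rho-1$ is unitary, so the ancilla of $\mathsf R$ stays in $|0\rangle$ and can be ignored. Thus $W=(2P-1)\mathsf O$, where $P$ projects onto $|0\rangle U|\psi\rangle$ and $P\mathsf OP=\ell P$. We have
$$
\operatorname{Sk}W=[P,\mathsf O],\qquad H:=\tfrac12(W+W^\dagger)=P\mathsf O+\mathsf OP-\mathsf O .
$$
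Direct multiplication gives $HP=\ell P$ and $H\mathsf OP=\ell\,\mathsf OP$. Hence $H[P,\mathsf O]=\ell[P,\mathsf O]$.

Apply the identity $m\sin mx=T_m'(\cos x)\sin x$ to the unitary $W$. This gives
$$
m\operatorname{Sk}(W^m)=T_m'(H)[P,\mathsf O]=T_m'(\ell)[P,\mathsf O].
$$
Taking the $|0\rangle$ block proves (A1). ∎

**Remark (Mixed states with polynomial losses).** Suppose we also have indexed, controlled access to circuits preparing purifications $|\rho_i\rangle$, and to their inverses. On fresh registers put $|\phi\rangle=|0\rangle(U\otimes1)|\rho_i\rangle$ and $W'=(2|\phi\rangle\langle\phi|-1)\mathsf O_i$. The calculation above gives, for $m\ge1$,
$$
T_m(\ell_i)=\langle\phi|W'^m|\phi\rangle=\langle\phi|\mathsf O_iW'^{m-1}|\phi\rangle .
$$
This is the $|0\rangle$ amplitude of a word of degree $2m$, with swaps moving $U$ onto the fresh register. Multiplying by $W_i$ gives a word of degree $2m+2$ whose skew part has block $T_m(\ell_i)[U\rho_iU^\dagger,O_i]$. For $m=0$, use $W_i$ itself. If $f_i'=\sum_ma'_{im}T_m$, Proposition 1 therefore applies with $\lambda=\frac2N\sum_{i,m}(m+1)|a'_{im}|$.

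## B. Implementation of the algorithm

Sections B.1–B.5 use the notation of Proposition 1.

### 1. Preliminaries

For matrices $M_i$ and unitaries $V_i$, expanding the product gives
$$
1+\Big\|\prod_i M_i-\prod_i V_i\Big\|\le\prod_i\big(1+\|M_i-V_i\|\big). \tag{B1}
$$
For anti-Hermitian $H$ and any $B$, the Dyson series gives
$$
\|e^{H+B}-e^H\|\le e^{\|B\|}-1. \tag{B2}
$$

The Padé approximant is $r_J(x)=p(-x)/p(x)$, where
$$
p(x)=\sum_{m=0}^J\frac{(2J-m)!\,J!}{(2J)!\,(J-m)!\,m!}\,x^m .
$$
All zeros of $p$ have negative real part [15]. Since $p$ is real,
$$
r_J(x)=\prod_{a=1}^J\frac{\bar\beta_a-x}{\beta_a+x},\qquad\operatorname{Re}\beta_a>0. \tag{B3}
$$
The classical remainder formula is
$$
p(-x)-e^{-x}p(x)=\frac{(-1)^Jx^{2J+1}}{(2J)!}\int_0^1e^{-tx}t^J(1-t)^J\,dt .
$$
The $m$-th coefficient of $p$ is at most $2^{-m}/m!$. So any matrix with $\|A\|\le1$ has $\|p(A)^{-1}\|\le(2-\sqrt e)^{-1}$, and therefore
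$$
\|r_J(A)-e^{-A}\|\le4^{1-J}\|A\|\le\eta\|A\|. \tag{B4}
$$

**Lemma 2 (Scalar recursion).** Let $\nu>0$ and $0\le h_0\le1/(10\nu\Lambda_k)$, and define
$$
h_{j+1}=h_j+\sigma_jh_j(1+3\nu h_j).
$$
Then $h_j\le2h_0\Lambda_j\le1/(5\nu)$ for all $j\le k$.

*Proof.* We have $h_{l+1}\le h_l(1+\sigma_l)e^{3\nu\sigma_lh_l}$ and $\sum_{l\le j}\sigma_l\Lambda_l=\Lambda_{j+1}-1$. If the claim holds up to $j<k$, then
$$
h_{j+1}\le h_0\Lambda_{j+1}e^{6\nu h_0\Lambda_k}\le e^{0.6}h_0\Lambda_{j+1}\le2h_0\Lambda_{j+1}.\qquad∎
$$

### 2. Accumulated error

**Lemma 3 (Stability near $z=1$).** Suppose $h_0:=4|z-1|+2\eta\le1/(10\nu\Lambda_k)$. Then all inverses in Eq. (5) exist, and
$$
\|F_k^+(z)-U_k\|\le3\Lambda_kh_0 .
$$

*Proof.* With $h_j$ as in Lemma 2, we show by induction that
$$
1+\|F_j^\pm(z)-U_j^{\pm1}\|\le e^{h_j-h_0}. \tag{B5}
$$
This is clear for $j=0$. Assume it for $j$, and put $h=h_j-2\eta=(h_j-h_0)+4|z-1|$.

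Each nonzero entry in block $\alpha$ of $K_j(z)$ contains $\nu_\alpha$ factors $F_j^\pm$ and at most $4\nu_\alpha$ factors $z$. By (B1), this block is within $\delta_\alpha=e^{\nu_\alpha h}-1$ of the same block of $K(U_j)$. Lemma 2 gives $\nu_\alpha h\le1/5$.

Now $\mathcal C(K)=2(1-K)^{-1}-1$ and $\|(1\mp K(U_j))^{-1}\|=2^{-1/2}$. By the resolvent identity, block $\alpha$ of $\mathcal C(\pm K_j(z))$ exists and differs from that of $\pm K(U_j)$ by at most
$$
\frac{\delta_\alpha}{1-\delta_\alpha/\sqrt2}\le\nu_\alpha h(1+3\nu h).
$$
Here we used $(e^x-1)/(2-e^x)\le x(1+3x)$ for $0\le x\le1/5$.

Both matrices are block diagonal in $\alpha$, so compression by $\iota$ averages these errors with weights $w_\alpha/w$. Hence
$$
\|A_j^\pm\mp ws_j\,\iota^\dagger K(U_j)\iota\|\le\sigma_jh(1+3\nu h).
$$
Since $ws_j\le\sigma_j/2$, $h\le1/10$ and $\nu h\le1/5$, we get $\|A_j^\pm\|\le\sigma_j\le u_j$. By Eq. (4),
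$$
\|A_j^\pm\mp s_jG(U_j)\|\le\sigma_j\,[h(1+3\nu h)+\eta].
$$
Apply (B4) and (B2) to each of the $u_j$ factors of $E_j^\pm$, and combine them by (B1):
$$
1+\|E_j^\pm-e^{\mp s_jG(U_j)}\|\le e^{\sigma_j[h(1+3\nu h)+2\eta]}\le e^{h_{j+1}-h_j}.
$$
One more use of (B1) gives (B5) for $j+1$. Finally, $e^{h_k}-1\le e^{2\Lambda_kh_0}-1\le3\Lambda_kh_0$. ∎

### 3. The network

**Lemma 4 (Realization).** On $|z|<1$, the function $F_k^+$ is the transfer function of a unitary $S$. This unitary uses one controlled $\mathsf Q$, one controlled $\mathsf Q^\dagger$, and a number of other gates polynomial in the parameters listed in Proposition 1.

*Proof.* We build a network of unitary nodes joined by wires. The memory $\mathcal M$ is the direct sum of the spaces carried by the wires. The unitary $S$ applies all nodes at once, as a direct sum, and delivers each output to the next input. Its transfer function is the response of the network when every wire multiplies its signal by $z$.

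*Couplers.* Fix $\tau>0$ and $\beta$ with $\operatorname{Re}\beta>0$, and put $\chi=2\sqrt{\tau\operatorname{Re}\beta}$. A coupler has a main input $\psi\in\mathcal H$ and a side input $v$ in the space on which $K$ acts. It leaves the part of $v$ orthogonal to the range of $\iota$ unchanged. On the rest it applies the unitary
$$
\begin{pmatrix}\psi'\\ \iota^\dagger v'\end{pmatrix}
=\frac1{\beta+\tau}\begin{pmatrix}\bar\beta-\tau&-\chi\\ \chi&\beta-\tau\end{pmatrix}
\begin{pmatrix}\psi\\ \iota^\dagger v\end{pmatrix}.
$$
Close the side port by a loop $v=K'v'$ with $\|K'\|<1$. Set $Z=\iota^\dagger\mathcal C(K')\iota$, which satisfies $Z+Z^\dagger\ge0$. Writing $v'-v=\iota\phi$, we have $\iota^\dagger(v'+v)=Z\phi$. The second row becomes $(\beta+\tau Z)\phi=\chi\psi$. Substituting $\iota^\dagger v=(Z-1)\phi/2$ into the first row gives
$$
\psi'=(\bar\beta-\tau Z)(\beta+\tau Z)^{-1}\psi .
$$
By (B3), a sequence of $u_lJ$ couplers with $\tau=ws_l/u_l$ and loops $\pm K_l(z)$ has response $E_l^\pm$. We call these couplers of level $l$.

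*Recursion.* The network $\mathcal N_j^\pm$ has a central node. This node is the product of the couplers of all levels $l<j$, in the order prescribed by Eq. (5). They share one main line, and each has its own side port. For $j=0$ the central node is the identity.

Each side port of level $l$ splits into branches $(\alpha,e)$, where $e\in\{0,1\}$ indexes the two halves of block $\alpha$. A branch returns to the port through a chain of $2\nu_\alpha+2$ wires and $2\nu_\alpha+1$ elements, which spell $W_\alpha$ or $W_\alpha^\dagger$. A letter $Q_{\alpha,p}^{\pm1}$ is a single node. A factor $U^{\pm1}$ is a fresh copy of $\mathcal N_l^\pm$, tensored with the identity on $\mathcal A$. The signs and the exchange of $e$ in $\pm K_l$ form a fixed unitary, which we absorb into the side input of the coupler.

Suppose that $\mathcal N_l^\pm$ has transfer function $F_l^\pm$ for all $l<j$. Then each loop of level $l$ has response $\pm K_l(z)$, of norm less than one when $|z|<1$. The coupler calculation shows that $\mathcal N_j^\pm$ has transfer function $F_j^\pm$, completing the induction.

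*Circuit.* Levels strictly decrease under nesting, so a wire can be addressed by a stack of at most $k$ frames. A frame holds a coupler label, a branch, a position along the chain, and a copy of $\mathcal A$. The empty stack denotes $\mathcal H$, and all wires share the system register. Temporarily give each node output the address of the corresponding input. Then $S$ consists of three operations.

1. Apply all letter nodes. After the top frame is swapped to a fixed location, this takes one controlled $\mathsf Q$ and one controlled $\mathsf Q^\dagger$. Swap the frame back.
2. Apply all central nodes. A central node whose main input has stack height $a$ acts only on frame $a+1$. Each of its couplers is a signed exchange of $e$, followed by a two-level unitary between the empty frame and a known superposition of side-input frames. It is controlled on higher frames being empty, and on frame $a$ pointing to a factor $U^{\pm1}$ of the appropriate sign and level. For $a=0$ the node is that of $\mathcal N_k^+$. It suffices to run through all $a<k$, both signs, and the $J\sum_lu_l$ coupler labels in order.
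3. Advance the position in the top frame cyclically.

Since $J=O(\log(\nu/\epsilon)+\sum_j\sigma_j)$, each operation has polynomial size. ∎

### 4. From the network to a circuit

The next lemma is a simple variant of Theorem 1.1 of Ref. [12], based on the reuse circuit of Ref. [9]. We include a proof for completeness.

**Lemma 5 (Unrolling).** Suppose the transfer function $F$ of $S$ extends holomorphically to a neighbourhood of the disc $|z-1|\le\delta$, where $\delta\le1$, with $\|F\|\le2$ on that disc. Suppose also that $\|F(1)-V\|\le\epsilon'\le1/10$ for a unitary $V$. Then $O(\delta^{-1}\log(1/\epsilon'))$ controlled calls to $S^{\pm1}$ implement $V$ autonomously with error $O(\epsilon')$.

*Proof.* Let $M=\lceil4/\delta\rceil$ and $L=\lceil\log_2(1/\epsilon')\rceil$, and define
$$
g(z)=\Big(\frac{1+z+\dots+z^{M-1}}{M}\Big)^L,\qquad \frac{g(z)}{1-z}=\sum_{t\ge0}\omega_tz^t .
$$
Then $0\le\omega_t\le1$, and $\omega_t=1$ for $t\ge ML$.

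Start from $\sum_{t<2ML}\omega_t|t\rangle\psi$, with zero amplitude in the memory. Repeat the following $2ML$ times: apply $S$ if the clock reads $0$, then decrement the clock modulo $2ML$ on the summand $\mathcal H$. The clock slots meet the memory one after another, so slot $t$ ends up holding $Y_t\psi$, where $Y_t$ is the coefficient of $z^t$ in $g(z)F(z)/(1-z)$.

The function $F$ is rational and bounded in the unit disc, so it has no pole on the unit circle. Let $\Gamma$ be the boundary of the union of the unit disc and the disc $|z-1|\le\delta$. The residue theorem gives
$$
Y_t-F(1)=\frac1{2\pi i}\oint_\Gamma\frac{g(z)F(z)}{(1-z)z^{t+1}}\,dz .
$$
On $\Gamma$ we have $|z|\ge1$ and $|z-1|\ge\delta$. For $t\ge ML$ it follows that
$$
|g(z)z^{-t-1}|\le\Big(\frac{2}{M|z-1|}\Big)^L\le\frac{\epsilon'\delta}{|z-1|}.
$$
The integral of $\delta/|z-1|^2$ is at most $2\pi$ over the small arc of $\Gamma$, and at most $\pi^2/2$ over the rest. Hence $\|Y_t-F(1)\|\le4\epsilon'$.

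Now prepare the normalized clock state at the start. At the end, undo the preparation of the uniform superposition over $ML\le t<2ML$. These preparations take $O(ML)$ gates. The $|0\rangle$ block of the resulting circuit is a known number in $[2^{-1/2},1]$ times a matrix $\tilde V$ with $\|\tilde V-V\|\le5\epsilon'$. Rotating one extra qubit lowers this number to $1/2$.

One round of oblivious amplitude amplification [16] uses this circuit or its inverse three times, and has block $\frac32\tilde V-\frac12\tilde V\tilde V^\dagger\tilde V$. This block is within $O(\epsilon')$ of $V$. Its singular values are $1-O(\epsilon'^2)$, so the amplitude outside $|0\rangle$ is also $O(\epsilon')$. ∎

### 5. Number of oracles (proofs of Proposition 1 and Theorem 1)

Take $c_0\le1/40$ and $\delta=1/(80\nu\Lambda_k)$. Lemma 3 applies on a neighbourhood of $|z-1|\le\delta$. It shows that $F_k^+$ is holomorphic there with norm at most $2$, and that
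$$
\|F_k^+(1)-U_k\|\le6\Lambda_k\eta\le3c_0\epsilon .
$$
Lemmas 4 and 5 give a circuit with $O(\nu\Lambda_k\log(1/\epsilon))$ calls and error $O(c_0\epsilon)$. The error is at most $\epsilon$ for a sufficiently small absolute $c_0$. This proves Proposition 1.

For Theorem 1, keep the nonzero terms of Eq. (3) with $m\le D$, absorbing signs into the letters. Take $\lambda=2\xi$ and $\nu=2D$, so that $\Lambda_k=\Lambda$. The discarded terms have total norm at most
$$
\frac1N\sum_i\sum_{m>D}m|a_{im}|\le\frac{c_0\xi\epsilon}{D\Lambda}=\lambda\eta .
$$
A controlled $\mathsf Q^{\pm1}$ takes $O(1)$ reflection queries, so Proposition 1 gives the theorem. ∎

### 6. Uncontrolled evolutions (proof of Theorem 3)

*Words.* We use the triangle wave from the classical proof of Bernstein's inequality [17]. Put $\kappa=1/\ln(e\Lambda)$ and $B=1+2\kappa$. The triangle wave of period $4B$ that equals $x$ on $[-B,B]$ has frequencies $t_l=\pi l/(2B)$, and the moduli of its Fourier coefficients sum to $B$.

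Convolve it $L$ times with the uniform distribution on $[-\kappa/L,\kappa/L]$. This preserves its values on $|x|\le1+\kappa$ and multiplies the coefficients by $\operatorname{sinc}^L(t_l\kappa/L)$. We obtain
$$
x=\sum_lb_le^{it_lx}\quad(|x|\le1+\kappa),\qquad \sum_l|b_l|\le B,\qquad \sum_{|t_l|>2L/\kappa}|b_l|\le2^{-L}B .
$$
Let $R$ be Hermitian with $\|R\|\le1+\kappa$, and let $O$ be Hermitian with spectrum in an interval of length $2$. Apply the expansion to $R$, and to half the eigenvalue differences of $O$. This gives
$$
\tfrac12[URU^\dagger,O]=\sum_{l,l'}b_lb_{l'}\,e^{-it_lO/2}\,Ue^{it_{l'}R}U^\dagger\,e^{it_lO/2}. \tag{B6}
$$
Take $R=2(\rho_i-\theta_i)-1$ and $O=O_i-\theta_i'$, for any real shifts with $|\theta_i|\le\kappa/2$. The left side is then $[U\rho_iU^\dagger,O_i]$, whatever the shifts.

Take skew parts in (B6), truncate both sums, and absorb phases into the letters. This expresses $G$ by words of degree $2$, with $\lambda=2\xi B^2$ and error at most $2^{-L}\lambda$. By Bernoulli's inequality,
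$$
\prod_j(1+\lambda s_j)\le\Lambda^{B^2}\le\Lambda^{1+8\kappa}\le e^8\Lambda .
$$
So Proposition 1 applies with $L=O(\log(\Lambda/\epsilon))$. Each $\mathsf Q$ takes $O(NL/\kappa)$ controlled evolutions under $\rho_i-\theta_i$ or $O_i-\theta_i'$, each for time at most $\pi$. The same circuit is correct for all admissible shifts.

*Removing the controls.* We use reference registers, in the spirit of Ref. [18]. For each $H\in\{\rho_i,O_i\}$, prepare $r$ references, each half of a maximally entangled pair. For each reference, do the following:

1. Swap it with the system if the control is $0$.
2. Apply $e^{-itH/r}$ to the system register, and undo the swap.
3. Apply $e^{itH/r}$ to the reference.

In the eigenbasis of the references, the result is exactly a controlled $e^{-it(H-\bar h)}$, where $\bar h$ is the mean of their $r$ eigenvalues. These eigenvalues are independent and uniform over the spectrum of $H$, counted with multiplicity. They do not change during the run.

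For $H=\rho_i$ their expectation is $2^{-n}$, so a known phase gate leaves the shift $\theta_i=\bar h-2^{-n}$. Take $r=O(\kappa^{-2}\log(N/\epsilon))$. By Hoeffding's inequality, the branches in which some $|\theta_i|$ exceeds $\kappa/2$ have total weight at most $\epsilon^2$. On every other branch, the circuit implements the same $U_k$ with error $\epsilon$.

After the entangled pairs are unprepared, the total error is at most $3\epsilon$. The number of calls is $O(NrL\kappa^{-1}\Lambda\log(1/\epsilon))$. Rescaling $\epsilon$ finishes the proof. ∎

## C. Lower bounds (proof of Theorem 2)

The instances are the two-level dynamics that link gradient descent to Grover search [19]. Their sensitivity is exploited as in Refs. [6–8], here combined with the polynomial method [20].

We use two standard facts [17]. If an exponential sum $P$ has frequencies in $[-d,d]$ and is bounded by $1$ on the real line, then $|P^{(m)}|\le d^m$ on the real line, and $|P(x)|\le e^{d|\operatorname{Im}x|}$ for complex $x$.

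### 1. The instances

Let $X,Y,Z$ be the Pauli matrices. Give every sample the state $\rho_x=\frac12(1+Z\cos x+X\sin x)$ and the observable $Z$. We may assume $a_m\ge0$ for $m\ge1$, since otherwise we use $-Z$. Then $\ell=\cos x$ and $[\rho_x,Z]=-iY\sin x$. Equation (1) gives $U_j=e^{-i(x_j-x)Y/2}$, where
$$
x_0=x,\qquad x_{j+1}=x_j+2s_j\sum_mma_m\sin(mx_j).
$$
On the imaginary axis, $x_j(iy)=iy_j(y)$, where $y_0=y$ and
$$
y_{j+1}=g_j(y_j),\qquad g_j(y)=y+2s_j\sum_mma_m\sinh(my).
$$
The power series $y_k$ has nonnegative coefficients, and its linear coefficient is $\Lambda$.

Write $\sigma_j=2\xi s_j$. For $0\le y\le1/D$ we have $g_j(y)\le y+\sigma_jy(1+Dy)$. Put $y_*=1/(10D\Lambda)$. Lemma 2 with $\nu=D$ gives
$$
y_k(y_*)\le\frac1{5D}. \tag{C1}
$$
Since $|\operatorname{Im}\sin x|\le\sinh|\operatorname{Im}x|$, induction gives $|\operatorname{Im}x_k(x)|\le y_k(|\operatorname{Im}x|)$. Therefore $\Phi(x)=\sin x_k(x)$ satisfies $|\Phi|\le2$ on the strip $|\operatorname{Im}x|\le y_*$.

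Let $\Phi_m$ be the Taylor coefficients of $\Phi$ at $0$. From $\Phi(iy)=i\sinh y_k(y)$ we get $\Phi_1=\Lambda$, and $|\Phi_m|$ is at least the coefficient of $y^m$ in $y_k$.

### 2. A large Taylor coefficient

**Lemma 6.** There are absolute constants $C_0$ and $c_1\in(0,1)$ with the following property. Suppose that $\sigma_j\le1/\log^*(1/\epsilon)$ for all $j$, that $\Lambda\ge e^{C_0}$, and that $1\le m_*\le1/\epsilon$. Then $|\Phi_m|\ge(c_1\Lambda)^m$ for some $m\in(m_*/3,m_*]$.

*Proof.* Set $m_0=1$. While $m_{r-1}\le m_*/3$, let $q_r$ be the largest odd integer not exceeding $\min(3^{\sqrt{m_{r-1}}},\,m_*/m_{r-1})$, and set $m_r=q_rm_{r-1}$. Then $m_r\ge3^r$, and the process ends at some $m=m_R\in(m_*/3,m_*]$.

If the second entry attains the minimum, the process stops after that round. In every other round, $m_r\ge3^{\sqrt{m_{r-1}}-1}$. Hence $R=O(\log^*(1/\epsilon))$, and $1+R\max_j\sigma_j\le C_0$ for an absolute $C_0$.

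Working backwards from the last step, cut off $R$ consecutive blocks of steps, numbered in time order. Let block $r$ be the shortest whose $\sigma_j$ sum to at least $2^{-r}$. These blocks use a total of at most $C_0$, which is available because $\sum_j\sigma_j\ge\ln\Lambda\ge C_0$.

Write $\succeq$ for coefficientwise domination. It is preserved under composition of series with nonnegative coefficients. We have $g_j(y)\succeq y+\sigma_j\sinh y$. So the composition of block $r$ dominates $y+2^{-r}\sinh y$, and hence $2^{-r}y^{q_r}/q_r!$. The steps before the blocks dominate $e^{-C_0}\Lambda y$. It follows that $y_k\succeq\gamma_Ry^m$, where
$$
\gamma_0=e^{-C_0}\Lambda,\qquad \gamma_r=2^{-r}\gamma_{r-1}^{q_r}/q_r!\,.
$$
Using $\ln q_r!\le q_r\ln q_r$ and $\ln q_r\le\sqrt{m_{r-1}}\ln3$, we find
$$
\frac{\ln\gamma_R}{m}\ge\ln\gamma_0-\sum_{r\ge1}\Big(\frac{r\ln2}{3^r}+\frac{\ln3}{3^{(r-1)/2}}\Big)\ge\ln\gamma_0-4 .
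$$
The lemma follows with $c_1=e^{-C_0-4}$. ∎

### 3. Queries

Run a $q$-query protocol on the input $\rho_x$, and let $P(x)$ be the expectation of $X$ in its output. For every $t$, the entries of $e^{-it\rho_x}=1+(e^{-it}-1)\rho_x$ are trigonometric polynomials of degree at most $1$ in $x$. The same holds for controlled queries and reflection queries.

Summing over measurement histories shows that $P$ is a trigonometric polynomial of degree at most $d=2q+1$. On the real line, $|P|\le1$ and $|P-\Phi|\le2\epsilon$.

Let $L=\ln(1/\epsilon)$. If $dy_*\ge L/2$, then $d\ge5D\Lambda L$, and both (a) and (b) hold. Otherwise $|P-\Phi|\le3\epsilon^{-1/2}$ on the strip $|\operatorname{Im}x|\le y_*$. The three-lines theorem then gives $|P-\Phi|\le3\epsilon^{1/4}$ for $|\operatorname{Im}x|\le y_*/2$.

Cauchy's estimate on the circle $|x|=y_*/2$, together with $|P^{(m)}(0)|\le d^m$, yields
$$
\frac{d^m}{m!}\ge|\Phi_m|-3\epsilon^{1/4}(20D\Lambda)^m . \tag{C2}
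$$

For $m=1$ and $\epsilon\le(120D)^{-4}$, this gives $d\ge\Lambda/2$, which proves (a).

For (b), take $m_*=L/(8\ln(20D/c_1))$, and take $m$ from Lemma 6. For small $\epsilon_0$ we have $m_*\ge1$, and the last term of (C2) is at most $3\epsilon^{1/8}(c_1\Lambda)^m\le\frac12(c_1\Lambda)^m$. Thus $d^m\ge\frac12m!\,(c_1\Lambda)^m$, and so
$$
d\ge\frac{c_1\Lambda m}{2e}\ge\frac{c_1\Lambda L}{48e\ln(20D/c_1)} .
$$
This proves (b).

### 4. Copies

We use the repetition argument of Kimmel et al. [21]. Let $M=\lfloor1/(4\epsilon)\rfloor$ and $\phi=\pi/M$. For small $\epsilon_0$ we have $\phi\le1/(320D)$.

The coefficients of $x_k$ and $y_k$ have equal moduli. By (C1), for $0\le x\le y_*$,
$$
|x_k(x)-\Lambda x|\le(x/y_*)^2\,y_k(y_*)\le20D\Lambda^2x^2 .
$$
For $\Lambda\ge2$, this gives $x_k(x)-x\ge\phi$ at $x=4\phi/\Lambda$. By continuity, some $x\in(0,4\phi/\Lambda]$ has $U_k=e^{-i\phi Y/2}$. At $x=0$ we have $U_k=1$.

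Apply the protocol $M$ times in succession to $|0\rangle$. The ideal outputs for these two instances are orthogonal. Each actual output is within trace distance $M\epsilon\le1/4$ of its ideal output, so the actual outputs are at trace distance at least $1/2$.

If one run uses $q$ copies, the two supplies of copies are at trace distance at most $\sqrt{Mq}\,x/2$. Therefore
$$
q\ge\frac1{Mx^2}\ge\frac{M\Lambda^2}{16\pi^2},
$$
which proves (c). ∎

## D. Convergence and sample complexity

*Proof of Corollary 1.* Write $G=G(U_j)$. The spectral width of $iG$ is at most $\sqrt2\|G\|_2$. Hence $t\mapsto T_m(\ell_i(e^{-tG}U_j))$ is an exponential sum, bounded by $1$, with frequencies of modulus at most $\sqrt2\,m\|G\|_2$. Its second derivative has modulus at most $2m^2\|G\|_2^2$.

The function $t\mapsto\mathcal L(e^{-tG}U_j)$ therefore has second derivative at most $2\xi\|G\|_2^2$. Its slope at $0$ is $-\|G\|_2^2$. Taylor's theorem gives
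$$
\mathcal L(U_{j+1})\le\mathcal L(U_j)-s(1-\xi s)\|G\|_2^2\le\mathcal L(U_j)-\tfrac s2\|G\|_2^2 .
$$
As in Ref. [1], the Polyak–Łojasiewicz inequality now shows that each step multiplies $\mathcal L-\mathcal L_\infty$ by at most $e^{-\mu s}$. So $k=\lceil\ln(1/\gamma)/(\mu s)\rceil$ steps suffice, and
$$
\Lambda\le2e^{2\xi s(k-1)}\le2\gamma^{-2\xi/\mu}.\qquad∎
$$

*Proof of Corollary 2.* Couple the circuit for a time $\Delta$ to a fresh copy of $\rho_1\otimes\dots\otimes\rho_N$. Use the Hamiltonian $|1\rangle\langle1|\otimes\sum_i|i\rangle\langle i|\otimes\mathrm{SWAP}_i$, where $\mathrm{SWAP}_i$ exchanges the system with the copy of $\rho_i$.

This Hamiltonian has norm $1$. Expanding to first order, the reduced channel agrees with evolution under $|1\rangle\langle1|\otimes\sum_i|i\rangle\langle i|\otimes\rho_i$, up to diamond distance $O(\Delta^2)$. Evolving for total time $\pi$ gives one reflection query, up to a phase on the control.

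Hence $q$ queries can be simulated to total error $\epsilon$ with $O(q^2/\epsilon)$ copies of each state. Apply Theorem 1 with a constant fraction of the error budget, which leaves $q=O(D\Lambda\log(1/\epsilon))$. The truncation degree need not change, since by Section B.5 the circuit error is $O(c_0\epsilon)$ and $c_0$ may be fixed small enough to make this at most $\epsilon/2$. ∎
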